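# A Short Optimality Proof for Query Plans over Web Services

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Srivastava, Munagala, Widom, and Motwani showed that a greedy algorithm arranges $n$ web services into a pipelined plan of minimum bottleneck cost in $O(n^5)$ time. Their theorem assumes fixed response times and independent selectivities, and allows arbitrary acyclic precedence constraints. Its proof repeatedly rewires an optimal plan. We give a shorter proof, for the same algorithm and every way of breaking ties, in which no plan is modified. The proof rests on one inequality: if a set of services contains all its prerequisites, then adding its predecessors in the greedy plan cannot increase its combined selectivity. The only external result needed is an $O(n^3)$ minimum cut algorithm. In the same model, the inequality also yields a min-max formula for the optimal cost and, with parametric maximum flow, an $O(n^4)$ implementation. Running times count operations on real numbers.

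## 1. INTRODUCTION

A query over several web services can run as a pipeline whose throughput is set by its most heavily loaded service. The optimizer must decide which services feed which, while respecting precedence constraints. The main theorem of Srivastava et al. [11, Theorem 5.4] says that these decisions can be made greedily. Their algorithm, *Greedy*, repeatedly adds the service that is cheapest to attach to the current partial plan.

The difficulty in proving this is that early decisions restrict later ones. A service placed after $u$ is also placed after everything that *Greedy* has already put before $u$.

**Example 1.1.** *Consider four services, where 1 must precede 2 and 3 must precede 4.*

| Service | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Response time | 1 | 1 | 3 | 20 |
| Selectivity | 2 | 0.1 | 2 | 0.1 |

*Greedy first builds the chain $1\to2\to3$. A competing plan might place service 4 after the set $\{3\}$ alone. Greedy has lost that option and must use $\{1,2,3\}$, which includes a service that doubles the data. Yet nothing is lost, because the larger set has combined selectivity $0.4$ and the smaller has $2$.* □

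We show that such forced enlargements are always harmless. It follows that, at every step, *Greedy* can match the cost of some service in any competing plan.

We discuss related work in Section 2. The rest of the paper is organized as follows:

- We state the model and the optimization problem (Section 3).
- We describe *Greedy* and prove the theorem in full, including its running time (Section 4). The optimality argument is Lemma 4.2 together with the first paragraph of the proof of Theorem 4.3.
- We derive the min-max formula and the faster implementation (Section 5). The main proof does not use these.

## 2. RELATED WORK

### 2.1 The Original Proof

The model, the algorithm, and the theorem are due to Srivastava et al. [11], and theirs is the only earlier proof we know. It maintains that the partial plan is a subgraph of some optimal plan. At each step it moves a service within that optimal plan, repairs the plan with a join, and checks that downstream services are not hurt. It then distinguishes cases according to whether the moved service becomes more expensive and whether it becomes the bottleneck. An integrality lemma and a reduction to network flow (see [3]) are cited from other manuscripts.

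We keep one observation from their Claim 5.3 and prove it again as inequality (2): the set chosen by *Greedy* is at least as good as its intersection with another feasible set. We apply it to sets of services instead of plans. This removes the subgraph invariant, the rewiring, the downstream check, and the case analysis.

### 2.2 Bottleneck Scheduling and Network Flow

Comparing a greedy step with the first unplaced element of a competing order is a standard argument. It underlies Lawler's scheduling rule [9], its extension to antimatroids by Boyd and Faigle [2], and the max-min version of Kempner and Levit [7]. A similarly chosen service also appears in the case analysis of [11]. The results of [2, 7, 9] require the cost of an element to depend only on the *set* placed so far. Here it appears to depend on the edges as well, and Lemma 4.2 removes that dependence.

The minimum cut construction in Lemma 4.1 is Picard's [10], and the rounding argument after it is folklore. We prove both for completeness.

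### 2.3 Other Pipelined Optimization Problems

Benoit, Dufossé, and Robert [1] take the theorem of [11] as known and study latency and heterogeneous platforms. Deshpande and Hellerstein [4] let different tuples follow different orders, and maximize throughput under tree-structured constraints. The survey [8] covers further variants and lists the $O(n^5)$ bound for the present problem.

## 3. PRELIMINARIES

### 3.1 Services and Query Plans

Let $V$ be a set of $n\ge1$ services. Service $x$ has a response time $c_x>0$, a selectivity $s_x>0$ that may exceed 1, and a set $M_x\subseteq V$ of prerequisites. The prerequisite relation is acyclic and otherwise arbitrary.

A *plan* is a directed acyclic graph $\mathcal H$ on $V$ such that $M_x\subseteq P_x(\mathcal H)$ for every $x$. Here $P_x(\mathcal H)$ is the set of *predecessors* of $x$, the other services that have a directed path to $x$.

**Definition 3.1 (Self-Sufficient Sets).** *A set $A\subseteq V$ is self-sufficient if $M_u\subseteq A$ for every $u\in A$.* □

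In any plan, every set $P_y(\mathcal H)$ is self-sufficient, since $u\in P_y(\mathcal H)$ gives $M_u\subseteq P_u(\mathcal H)\subseteq P_y(\mathcal H)$.

### 3.2 Bottleneck Cost Metric

Selectivities are independent, so a set $A$ has combined selectivity $R[A]=\prod_{u\in A}s_u$, with $R[\emptyset]=1$. We seek a plan minimizing

$$\operatorname{cost}(\mathcal H)=\max_{x\in V}\; c_x\,R[P_x(\mathcal H)]. \tag{1}$$

As in [11], we work with logarithms of the input numbers and count each operation on reals as one step.

## 4. PRECEDENCE CONSTRAINTS

### 4.1 Adding a Service to the Plan

Suppose a partial plan has been built on a set $S$ of *placed* services. Write $P_u$ for the predecessors of $u$ in it. A set $B\subseteq S$ is *closed* if $P_u\subseteq B$ for every $u\in B$. Intersections of closed sets are closed. The *closure* of $A\subseteq S$ is the closed set

$$\overline A=A\cup\bigcup_{u\in A}P_u .$$

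For $x\notin S$, a *candidate* for $x$ is a closed set $B$ with $M_x\subseteq B\subseteq S$. A candidate is *best* if it minimizes $R[B]$.

We use the fact that a minimum source-sink cut in a network with $O(n)$ nodes and nonnegative real capacities can be found in $O(n^3)$ time [6].

**Lemma 4.1.** *If $x\notin S$ and $M_x\subseteq S$, a best candidate for $x$ can be found in $O(n^3)$ time.*

**Proof.** Let $w_u=\log s_u$ and $L=1+\sum_{u\in V}|w_u|$. Form a network on $S$, a source, and a sink. Give each $u\in S$ an arc from the source of capacity $\max(-w_u,0)$ and an arc to the sink of capacity $\max(w_u,0)$. Add arcs of capacity $L$ from the source to every member of $M_x$, and from each $u$ to every member of $P_u$.

Identify a cut with the set $B$ of services on its source side. If $B$ is not a candidate, an arc of capacity $L$ leaves the source side. If $B$ is a candidate, the capacity of the cut is

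$$\sum_{u\in B}\max(w_u,0)+\sum_{u\in S\setminus B}\max(-w_u,0)
=\log R[B]+\sum_{u\in S}\max(-w_u,0),$$

which is less than $L$. Since $S$ is a candidate, a minimum cut is a best candidate. □

In [11] this step is phrased as finding an integral optimum of a linear program. The program minimizes $\log c_x+\sum_{u\in S}z_uw_u$ over $z\in[0,1]^S$, subject to $z_u=1$ for $u\in M_x$ and $z_v\ge z_u$ for $v\in P_u$. Its integral solutions are exactly the indicator vectors of candidates. Every feasible $z$ is the average, over $\theta\in(0,1]$, of the indicator vectors of the candidates $\{u:z_u\ge\theta\}$. Hence its integral optima exist and are exactly the best candidates, so the two formulations agree.

### 4.2 Greedy Algorithm

> **Algorithm** *Greedy* [11]
> 1. Start with $S=\emptyset$, and repeat lines 2–4 until $S=V$.
> 2. For each $x\notin S$ with $M_x\subseteq S$, find a best candidate $B_x$.
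> 3. Among these services, choose an $x$ minimizing $c_xR[B_x]$.
> 4. Place $x$, with an edge from each member of $B_x$ that is not a predecessor of another member of $B_x$.

Ties in lines 2 and 3 are broken arbitrarily. Line 2 always has a service to consider because the prerequisite relation is acyclic.

Since $B_x$ is closed, line 4 makes $P_x=B_x\supseteq M_x$. New edges enter only the new service. Thus the output is a plan, and neither $P_x$ nor the closedness of a set of placed services changes later.

### 4.3 Analysis of Greedy Algorithm

**Lemma 4.2.** *At any point in a run of Greedy, every self-sufficient set $A\subseteq S$ satisfies $R[\overline A]\le R[A]$.*

**Proof.** We use induction on $|A|$, the empty set being trivial. Let $x$ be the member of $A$ placed last. Prerequisites are placed before the services that need them, so $A'=A\setminus\{x\}$ is self-sufficient and contains $M_x$. Its closure $D=\overline{A'}$ consists of services placed before $x$, and $R[D]\le R[A']$ by induction.

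The set $P_x\cap D$ is closed and contains $M_x$, so it was a candidate when $x$ was placed. Since $P_x$ was a best candidate,

$$R[P_x\setminus D]=\frac{R[P_x]}{R[P_x\cap D]}\le1. \tag{2}$$

Now $\overline A$ is the disjoint union of $D$, $P_x\setminus D$, and $\{x\}$. Therefore

$$R[\overline A]=R[D]\;R[P_x\setminus D]\;s_x\le R[A']\,s_x=R[A].\qquad\square$$

**Theorem 4.3 ([11, Theorem 5.4]).** *For every instance of the problem in Section 3, and however ties are broken, Greedy returns a plan of minimum bottleneck cost. It runs in $O(n^5)$ time.*

**Proof.** Let $\mathcal H$ be any plan, and consider the step at which *Greedy* adds $x$ to the placed set $S$. Let $y$ be the first service outside $S$ in a topological order of $\mathcal H$. Then $A=P_y(\mathcal H)$ is self-sufficient and $M_y\subseteq A\subseteq S$, so $\overline A$ is a candidate for $y$. The greedy choice and Lemma 4.2 give

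$$c_xR[P_x]\;\le\;c_yR[\overline A]\;\le\;c_yR[A]\;\le\;\operatorname{cost}(\mathcal H). \tag{3}$$

This holds for every $x$, so the greedy plan costs at most $\operatorname{cost}(\mathcal H)$.

Each of the $n$ steps applies Lemma 4.1 at most $n$ times and does $O(n^2)$ other work. The total time is $O(n^5)$. □

Positivity is implicit in the logarithms of [11], but zero values cause no difficulty. The proofs never divide by a response time. If $R[P_x]=0$ in Lemma 4.2, then $R[\overline A]=0$, and otherwise the division in (2) is valid. Once a service of selectivity zero has been placed, $S$ itself is a best candidate, so no cut is needed.

## 5. CONSEQUENCES

We continue with the model of Section 3.

### 5.1 A Certificate of Optimality

For $S\subsetneq V$, define

$$\mu(S)=\min\{\,c_yR[A] : y\notin S,\ M_y\subseteq A\subseteq S,\ A\text{ self-sufficient}\,\}.$$

This quantity makes no reference to a plan.

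**Corollary 5.1.** *The minimum cost of a plan equals $\max_{S\subsetneq V}\mu(S)$.*

**Proof.** For any $S\subsetneq V$ and any plan $\mathcal H$, choosing $y$ and $A$ as in Theorem 4.3 shows that $\mu(S)\le\operatorname{cost}(\mathcal H)$. Conversely, let $x$ be a bottleneck of the greedy plan, and let $S$ be the set placed before it. The first two inequalities of (3) hold for every pair $(y,A)$ in the definition of $\mu(S)$. Hence the greedy plan costs at most $\mu(S)$. □

**Example 5.2.** *In Example 1.1, Greedy returns the chain $1\to2\to3\to4$, whose services incur costs $1$, $2$, $0.6$, and $8$. The set $S=\{1,2,3\}$ certifies optimality, since $\mu(S)=20\cdot\min(2,\,4,\,0.4)=8$.* □

### 5.2 A Faster Implementation

We use the following result of Gallo, Grigoriadis, and Tarjan [5]. Suppose a network with $O(n)$ nodes undergoes $O(n)$ successive updates, presented online, each of which only lowers capacities of arcs into the sink. Then a minimum cut can be reported after every update in $O(n^3)$ total time.

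**Corollary 5.3.** *Greedy can be implemented in $O(n^4)$ time.*

**Proof.** For each $x$, maintain the network of Lemma 4.1 with three changes:

- It contains all services in $V$.
- The capacity-$L$ arcs from $u$ go to $M_u$ instead of $P_u$.
- The sink arc of each unplaced service has capacity $L$.

Suppose $x\notin S$ and $M_x\subseteq S$. The cuts of capacity less than $L$ are exactly the self-sufficient sets $A$ with $M_x\subseteq A\subseteq S$, and $S$ is one of them. As before, their capacities differ from $\log R[A]$ by a constant. A minimum cut therefore gives such a set $A$ with least $R[A]$.

Every candidate for $x$ is among these sets, because $M_u\subseteq P_u$. Also, $\overline A$ is a candidate, and $R[\overline A]\le R[A]$ by Lemma 4.2. Thus $\overline A$ is a best candidate and can be used in line 2.

Placing a service only lowers one sink capacity in each network. By [5], each of the $n$ networks takes $O(n^3)$ time over the whole run. The $O(n^2)$ closures take $O(n^2)$ time each. □

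## 6. CONCLUSIONS

The optimality of *Greedy* follows from the fact that its earlier edges never make a later attachment more expensive. Lemma 4.2 expresses this as an inequality between two sets, after which any competing plan bounds every greedy step. Two questions remain:

- Can an optimal plan be found in the time of a single minimum cut computation? Corollary 5.3 maintains a separate network for each service.
- Is there a comparably short certificate under arbitrary precedence constraints when tuples may follow different plans, as in [4]?

## 7. REFERENCES

[1] A. Benoit, F. Dufossé, and Y. Robert. On the complexity of mapping pipelined filtering services on heterogeneous platforms. In *Proc. of the IEEE Intl. Symp. on Parallel and Distributed Processing*, 2009.

[2] E. A. Boyd and U. Faigle. An algorithmic characterization of antimatroids. *Discrete Applied Mathematics*, 28:197–205, 1990.

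[3] J. Burge, K. Munagala, and U. Srivastava. Ordering pipelined operators with precedence constraints. Technical Report 2005-40, Stanford University, 2005.

[4] A. Deshpande and L. Hellerstein. Parallel pipelined filter ordering with precedence constraints. *ACM Trans. on Algorithms*, 8(4), 2012.

[5] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1):30–55, 1989.

[6] A. V. Karzanov. Determining the maximal flow in a network by the method of preflows. *Soviet Mathematics Doklady*, 15:434–437, 1974.

[7] Y. Kempner and V. E. Levit. Correspondence between two antimatroid algorithmic characterizations. *Electronic Journal of Combinatorics*, 10:R44, 2003.

[8] G. Kougka, A. Gounaris, and A. Simitsis. The many faces of data-centric workflow optimization: A survey. arXiv:1701.07723, 2017.

[9] E. L. Lawler. Optimal sequencing of a single machine subject to precedence constraints. *Management Science*, 19(5):544–546, 1973.

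[10] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.

[11] U. Srivastava, K. Munagala, J. Widom, and R. Motwani. Query optimization over web services. In *Proc. of the 2006 Intl. Conf. on Very Large Data Bases*, pages 355–366, 2006.
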